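\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Adv}{\mathcal{A}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dif}{\mathrm{d}}

\title{Exactly Tight Composition of Privacy Profiles\\ against Efficient Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exactly tight composition theorem for privacy profiles assumes that each mechanism is private against every statistical test. We show that $N$ explicit tests per round are enough, each of which reruns the rest of the interaction $N$ times. The composed profile then holds at every $\eps$ up to an additive error $\sum_i\sqrt{K_i/(2N)}$, where $K_i$ is a Kullback--Leibler divergence attached to the $i$th profile. This error does not depend on $\eps$, and its constant is optimal for every $N$. Using the same method, we prove that computational differential privacy obeys the exactly tight composition theorem with negligible error, for polynomially many adaptively composed interactive mechanisms. Against non-uniform adversaries the profiles may be arbitrary. Against uniform adversaries we need a computability and tail condition on each individual profile. No absolute continuity is assumed.
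\end{abstract}

\section{Introduction}
\label{sec:intro}

Differential privacy (DP)~\cite{DMNS} limits how well a test can tell apart the output distributions $P$ and $Q$ of an algorithm on two neighboring datasets. Most private algorithms are built from many smaller ones, so their guarantees are only as good as the composition theorem used to analyze them.

The sharpest such theorems work with the whole \emph{privacy profile} $\delta_{P|Q}(\eps)=\sup_\phi P(\phi)-e^\eps Q(\phi)$. Using Laplace transforms, Chourasia, Javaid and Sikdar~\cite[Theorems 4.2 and 4.6]{CJS} obtain an explicit rule for composing profiles, and deduce a bound for $k$ adaptively composed $(\eps_i,\delta_i)$-DP mechanisms that is attained at every $\eps$. With a term added for infinite privacy loss, their rule for two profiles $\Delta_1,\Delta_2$ reads
\begin{equation}
\label{eq:rule}
\Delta^{\otimes}(\eps)=\Delta_2(\infty)+\int_\R \Delta_1(\eps-z)\,\big(\ddot\Delta_2-\dot\Delta_2\big)(\dif z).
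\end{equation}

Since this bound is attained, its value cannot be lowered. Its hypothesis, however, is strong: every mechanism must withstand \emph{all} tests, however expensive. A mechanism that publishes a public-key encryption of its input has no such guarantee, and mechanisms that use pseudorandom noise or secure computation generally lack one too. They satisfy only \emph{computational} DP~\cite{MPRV}. Their privacy loss may be infinite almost surely, in which case neither the privacy loss distribution nor its transform says anything useful.

In this paper, we obtain the same composed profile from a much weaker hypothesis. Let $T$ be any test applied after $k$ adaptive rounds. A \emph{rollout test} for round $i$ takes the outcome of that round, simulates the remaining rounds $N$ times, and compares the number of acceptances of $T$ with a threshold. We prove that if just these tests respect the profiles $\Delta_1,\dots,\Delta_k$, then
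\begin{equation}
\label{eq:intro}
\forall \eps\in\R\ :\quad P(T)-e^\eps Q(T)\ \le\ \Delta^{\otimes}(\eps)+\sum_{i=1}^k\sqrt{\frac{K_i}{2N}} .
\end{equation}
Here $K_i$ is determined by $\Delta_i$, and is at most $\eps_i^2/2+\delta_i$ for an $(\eps_i,\delta_i)$ guarantee. Our findings are the following.

\begin{enumerate}
\item We prove~\eqref{eq:intro} for arbitrary profiles and adaptive interactions (Theorem~\ref{thm:main}). The error carries no factor $e^\eps$. A second form of the bound shows that, for a small target $\delta$, the number of rollouts need only grow like $1/\delta$ instead of $1/\delta^2$. The statistical theorem is the limiting case $N\to\infty$.

\item We show that computational DP composes by exactly the rule~\eqref{eq:rule}, up to a negligible error that is uniform in $\eps$ (Theorem~\ref{thm:cdp}). This covers polynomially many interactive mechanisms run one after another. For non-uniform adversaries there is no condition on the profiles. For uniform adversaries the theorem covers, among others, efficiently computable $(\eps_i,\delta_i)$ guarantees with each $\eps_i$ at most logarithmic in the security parameter. The total $\eps$ is unrestricted.

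\item We prove that the error in~\eqref{eq:intro} cannot be multiplied by any constant smaller than one, for any $N$ (Theorem~\ref{thm:lower}). This remains so if privacy is assumed against all attacks that make $N$ black-box calls to $T$. In the usual regime $K_i\le 1/k$, it follows that $\Theta(k)$ calls are necessary and sufficient for a small constant error.
\end{enumerate}

We also settle the question in~\cite[Remark 4.3]{CJS} about removing absolute continuity. The rule~\eqref{eq:rule} always holds, and it is false without the term $\Delta_2(\infty)$. This is an elementary consequence of the usual treatment of infinite privacy loss~\cite{SMM}, so we place it among the preliminaries.

\textbf{Related work:} Optimal composition of statistical $(\eps,\delta)$ guarantees goes back to Kairouz, Oh and Viswanath~\cite{KOV} and Murtagh and Vadhan~\cite{MV}. General profiles are treated by Dong, Roth and Su~\cite{DRS} and Zhu, Dong and Wang~\cite{ZDW}, whose theorem is an ingredient of our proof. Later extensions concern interleaved sessions~\cite{VW,Lyu,VZ}, several simultaneous constraints~\cite{CNS}, and adaptively chosen profiles~\cite{RHL,TKRH}. All of them assume privacy against unbounded tests.

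Three lines of work on bounded tests are closest to ours. Mironov, Pandey, Reingold and Vadhan~\cite{MPRV} use the dense model theorem~\cite{RTTV} to show that, for pure computational DP with logarithmic $\eps$ against circuits, each pair of output distributions is indistinguishable from a statistically private pair. Combined with a hybrid argument, this transfers optimal composition to that setting when the total $\eps$ is logarithmic, and we claim no novelty for this special case. Halevi and Rabin~\cite{HR} and Geier~\cite{Geier} establish the bound $1-\prod_i(1-\delta_i)$, up to a small error, for efficiently distinguishing product distributions. Geier gives both uniform and non-uniform reductions. In our terms this is non-adaptive composition of $(0,\delta_i)$ guarantees. Marcussen, Putterman and Vadhan~\cite{MPV} use multicalibration to express the advantage of circuits on product distributions through a total variation distance, which concerns non-adaptive composition at $\eps=0$. We know of no earlier theorem for bounded tests that covers adaptive composition of arbitrary profiles at all $\eps$, that gives a uniform reduction for optimal $(\eps,\delta)$ composition, or that determines the optimal error.

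Two ideas in our proof are borrowed. Scoring a challenge by completing it with self-generated samples is standard in hardness amplification~\cite{CHS}. Bounding selection bias by an information quantity follows Russo and Zou~\cite{RZ}. We connect them by a variant of best-of-$m$ sampling whose rank weights are read off the privacy profile.

\textbf{Paper structure:} Section~\ref{sec:prelim} reviews statistical and computational privacy. Section~\ref{sec:sampler} introduces the sampler and its three properties. Section~\ref{sec:composition} derives the composition theorems, and Section~\ref{sec:lower} shows that their error term is optimal.

\section{Preliminaries}
\label{sec:prelim}

A \emph{test} is a measurable function $\phi$ with values in $[0,1]$, read as an acceptance probability. We write $P(\phi)$ for its mean under $P$, and $[x]_+=\max\{0,x\}$. Logarithms are natural and $0\log0=0$.

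\subsection{Background on Privacy Profiles}

\begin{definition}[Privacy profile and power curve~\cite{BBG,DRS}]
For distributions $P,Q$ on a common space, $t\in\R$ and $x\in[0,1]$, let
\[
\delta_{P|Q}(t):=\sup_\phi\big\{P(\phi)-e^tQ(\phi)\big\},\qquad
\beta_{P|Q}(x):=\sup\{P(\phi):Q(\phi)\le x\}.
\]
\end{definition}

We specify a privacy guarantee by a \emph{budget}, which is a pair of distributions $(A,B)$ with profile $\Delta=\delta_{A|B}$ and power curve $\beta=\beta_{A|B}$. The function $1-\beta$ is a trade-off function, so $\beta$ is concave, continuous and non-decreasing, with $x\le\beta(x)\le1$~\cite[Proposition 2.2]{DRS}. Such a function is the infimum of its affine majorants of positive slope, which gives the duality
\begin{equation}
\label{eq:dual}
\Delta(t)=\max_{x\in[0,1]}\{\beta(x)-e^tx\},\qquad \beta(x)=\inf_{t\in\R}\{e^tx+\Delta(t)\}.
\end{equation}
In particular, $\beta(0)=\Delta(\infty):=\lim_{t\to\infty}\Delta(t)$.

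\begin{definition}[Excess and information]
The \emph{excess} of a test $\phi$ on a pair $(P,Q)$, relative to a budget, is
\[
\big[P(\phi)-\beta(Q(\phi))\big]_+=\sup_{t\in\R}\big[P(\phi)-e^tQ(\phi)-\Delta(t)\big]_+ .
\]
The \emph{information} of the budget is $K:=0$ if $\beta(0)=1$, and otherwise
\[
K:=\int_0^1\beta'(x)\log\frac{\beta'(x)}{1-\beta(0)}\,\dif x\in[0,\infty].
\]
\end{definition}

\begin{remark}
\label{rem:rr}
If $A\ll B$, the Neyman--Pearson lemma shows that $\beta'$ is the decreasing rearrangement of $\dif A/\dif B$ under $B$. Then $K=\mathrm{KL}(A\Vert B)$. The budget for $(\eps,\delta)$-DP is randomized response~\cite{KOV}, with
\begin{equation}
\label{eq:rr}
\beta(x)=\min\big\{1,\ \delta+e^\eps x,\ 1-e^{-\eps}(1-\delta-x)\big\}.
\end{equation}
Its slopes are $e^\eps$, $e^{-\eps}$ and $0$, on intervals of lengths $\frac{1-\delta}{1+e^\eps}$, $\frac{(1-\delta)e^\eps}{1+e^\eps}$ and $\delta$. Hence
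\[
K=(1-\delta)\,\eps\tanh(\eps/2)-(1-\delta)\log(1-\delta)\le \eps^2/2+\delta .
\]
\end{remark}

\begin{definition}[Interaction]
A \emph{$k$-round interaction} consists of state spaces $\Omega_0,\dots,\Omega_k$, an initial state $h_0\in\Omega_0$, and Markov kernels $h\mapsto P_i^h$ and $h\mapsto Q_i^h$ from $\Omega_{i-1}$ to $\Omega_i$. We write $P$ and $Q$ for the laws of the final state when every round uses $P_i$, respectively $Q_i$.
\end{definition}

The state is everything the analyst holds, and the two kernels describe a session with the $i$th mechanism on two neighboring datasets. Round $i$ has a budget $(A_i,B_i)$ with associated $\Delta_i,\beta_i,K_i$. We denote the profile and power curve of $(A_1\times\dots\times A_k,\ B_1\times\dots\times B_k)$ by $\Delta^\otimes$ and $\beta^\otimes$. The next two lemmas state the statistical theory in the form that we need. Both are proved in Appendix~\ref{app:prelim}.

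\begin{lemma}[Statistical composition~\cite{DRS,ZDW}]
\label{lem:stat}
If $\delta_{P_i^h|Q_i^h}\le\Delta_i$ for all $i$ and $h$, then $P(T)\le\beta^\otimes(Q(T))$ for every test $T$.
\end{lemma}

\begin{lemma}[Composition rule without absolute continuity]
\label{lem:rule}
For any two budgets, the distributional derivative $\ddot\Delta_2-\dot\Delta_2$ is the law of $\log(A_2/B_2)$ under $A_2$, restricted to finite values, and~\eqref{eq:rule} holds.
\end{lemma}

\begin{remark}
The formula in~\cite[Theorem 4.2]{CJS} omits $\Delta_2(\infty)$, so it is correct precisely when $A_2\ll B_2$. For example, let $A_1=B_1$, let $A_2$ be uniform on $\{0,1\}$, and let $B_2$ be the point mass at $0$. Then $\Delta^\otimes(0)=1/2$, while the integral in~\eqref{eq:rule} equals $\frac12\Delta_1(\log2)=0$. The recursion in~\cite[Theorem 4.6]{CJS} does contain the extra term and is correct as stated.
\end{remark}

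\subsection{Background on Computational Privacy}

Let $n$ be a security parameter. We abbreviate probabilistic polynomial time as PPT, and call a function of $n$ \emph{negligible} if it is eventually below every inverse polynomial. Let $k=k(n)$ be polynomially bounded and computable in time polynomial in $n$. We consider mechanisms $\M_i(D)=\M(1^n,i,D)$ for $i\le k$, given by one interactive PPT machine $\M$. Their budgets may depend on $n$.

An \emph{instance} is a tuple $(i,D,D',z)$, where $(D,D')$ is an ordered pair of neighboring datasets and $z$ is an auxiliary string. An \emph{attacker} is an interactive PPT machine that receives $1^n$ and the instance, holds one session with $\M_i(D)$ or with $\M_i(D')$, and then accepts or rejects. If it accepts with probabilities $p$ and $q$ in these two cases, its excess on the instance is $[p-\beta_i(q)]_+$.

\begin{definition}[Computational privacy]
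\label{def:cdp}
The mechanisms \emph{meet their budgets against non-uniform attackers} if, for every attacker and every polynomial bound on the length of instances, the maximum excess over such instances is negligible. They \emph{meet their budgets against uniform attackers} if, for every attacker and every PPT generator $\Gen$, the expected excess on the instance $\Gen(1^n)$ is negligible.
\end{definition}

For a symmetric neighboring relation and the budget~\eqref{eq:rr} with $\delta=0$, the first notion is the indistinguishability-based computational DP of~\cite{MPRV}. The second only asks that instances on which privacy fails be hard to find. The \emph{sequential composition} of the mechanisms offers the analyst sessions with $\M_1(D),\dots,\M_k(D)$. The sessions use independent coins, and each ends before the next begins. Definition~\ref{def:cdp} applies to this single mechanism with instances $(D,D',z)$.

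\section{Ranked Sampling under a Privacy Profile}
\label{sec:sampler}

Our plan is to leave $Q$ untouched and to replace $P$ by a distribution $R$ that meets the budget statistically, yet does almost as well as $P$ on the test at hand. Because $Q$ is never approximated, no error is ever multiplied by $e^\eps$. This section constructs $R$ for one round.

Fix a distribution $Q$ on $\Omega$, a budget, and integers $m,N\ge1$. A \emph{score} assigns to each $y\in\Omega$ a possibly random value $X\in\{0,\dots,N\}$. Its \emph{threshold tests} are $\phi_\tau(y):=\Pr[X\ge\tau\mid y]$ for $\tau=1,\dots,N$.

\begin{definition}[Ranked sampler]
Let $w_0:=\beta(0)$ and $w_j:=\beta(j/m)-\beta((j-1)/m)$ for $1\le j\le m$. The \emph{ranked sampler} does the following.
\begin{enumerate}
\item Draw $m$ independent samples from $Q$ and score them independently.
\item List them as $(Y_{(1)},X_{(1)}),\dots,(Y_{(m)},X_{(m)})$ with $X_{(1)}\ge\dots\ge X_{(m)}$, breaking ties by the order of drawing.
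\item Independently draw $J\in\{0,\dots,m\}$ with $\Pr[J=j]=w_j$. Output $(Y^*,X^*):=(Y_{(J)},X_{(J)})$ if $J\ge1$, and $(\bot,N)$ if $J=0$, where $\bot$ is a new symbol.
\end{enumerate}
We denote the law of $Y^*$ by $R$.
\end{definition}

The first property is that $R$ meets the budget with no error, whatever the score and however small $m$ is.

\begin{lemma}[Domination]
\label{lem:dom}
For all $t\in\R$, we have $\delta_{R|Q}(t)\le\Delta(t)$.
\end{lemma}
\begin{proof}
Let $\phi$ be a test on $\Omega\cup\{\bot\}$. Sorting does not change a sum, so $Q(\phi)=\frac1m\sum_{j=1}^m\E\,\phi(Y_{(j)})$. Therefore
\[
R(\phi)-e^tQ(\phi)=w_0\phi(\bot)+\sum_{j=1}^m\Big(w_j-\frac{e^t}{m}\Big)\E\,\phi(Y_{(j)})\le w_0+\sum_{j=1}^m\Big[w_j-\frac{e^t}{m}\Big]_+ .
\]
Concavity gives $w_1\ge\dots\ge w_m$, so the positive terms of the last sum are those with $j\le j_0$ for some $j_0\in\{0,\dots,m\}$. The right side telescopes to $\beta(j_0/m)-e^tj_0/m$, which is at most $\Delta(t)$ by~\eqref{eq:dual}.
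\end{proof}

The second property is that the sampler nearly matches the mean score of any distribution on which the threshold tests respect the budget. The loss is the error of the Bernstein polynomial of $\beta$,
\[
\omega(m):=\sup_{x\in[0,1]}\Big\{\beta(x)-\E\,\beta\big(\Bin(m,x)/m\big)\Big\}\ge0 .
\]

\begin{lemma}[Mean score]
\label{lem:mean}
Let $P$ be any distribution on $\Omega$, and let $\bar e$ be the average excess of $\phi_1,\dots,\phi_N$ on $(P,Q)$. If $X$ is the score of a sample from $P$, then
\[
\E X/N\le \E X^*/N+\bar e+\omega(m).
\]
Moreover, for every $L\in\R$,
\begin{equation}
\label{eq:omega}
\omega(m)\le\Delta(L)-\Delta(\infty)+\tfrac12\sqrt{e^L/m}.
\end{equation}
In particular, $\omega(m)\to0$ as $m\to\infty$.
\end{lemma}
\begin{proof}
Let $C_\tau\sim\Bin(m,Q(\phi_\tau))$ count the samples with score at least $\tau$. We have $X^*\ge\tau$ if and only if $J\le C_\tau$. Since $\Pr[J\le c]=\beta(c/m)$ and $J$ is independent of the samples,
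\[
\Pr[X^*\ge\tau]=\E\,\beta(C_\tau/m)\ge\beta(Q(\phi_\tau))-\omega(m).
\]
On the other hand, $\Pr[X\ge\tau]=P(\phi_\tau)$ is at most $\beta(Q(\phi_\tau))$ plus the excess of $\phi_\tau$. Averaging over $\tau=1,\dots,N$ proves the first claim.

For~\eqref{eq:omega}, the point $x=0$ contributes zero, so let $x>0$. Put $f=\beta-\beta(0)$ and $\xi=\Bin(m,x)/m$. As $f$ is concave and non-decreasing with $f(0)=0$, we have $f(\xi)\ge f(x)\min\{1,\xi/x\}$. Also $\E[x-\xi]_+=\frac12\E|\xi-x|\le\frac12\sqrt{x/m}$. Hence
\[
f(x)-\E f(\xi)\le f(x)\min\Big\{1,\frac{1}{2\sqrt{mx}}\Big\}.
\]
With $d=\Delta(L)-\Delta(\infty)$, duality gives $f(x)\le\min\{1,d+e^Lx\}\le d+\sqrt{e^Lx}$, and~\eqref{eq:omega} follows. Taking $L=\frac12\log m$ shows that $\omega(m)\to0$.
\end{proof}

When scores are noisy, the sampler favors samples whose noise happens to be positive. The third property bounds this bias by the information of the budget.

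\begin{lemma}[Selection bias]
\label{lem:bias}
Suppose that the score of $y$ has law $\Bin(N,u(y))$ for a test $u$, and set $u(\bot):=1$. Then for every $\lambda\in\R$,
\[
\E\Big[\lambda X^*-N\log\big(1+(e^\lambda-1)u(Y^*)\big)\Big]\le\min\{K,\log m\}.
\]
\end{lemma}
\begin{proof}
The expression in brackets vanishes when $J=0$, so we may assume $w_0<1$. Let $Z_j$ be the same expression evaluated at $(Y_{(j)},X_{(j)})$. The left side equals $\sum_{j=1}^mw_j\E Z_j$. By the binomial moment generating function, the exponential of this expression has mean one on each sample before sorting. Thus $\sum_{j=1}^m\E e^{Z_j}=m$.

For $w\ge0$, $c>0$ and $z\in\R$, we have $wz\le w\log(w/c)-w+ce^z$. Applying this with $c=(1-w_0)/m$ and summing, the last two terms cancel in expectation, and
\[
\sum_{j=1}^mw_j\E Z_j\le\sum_{j=1}^mw_j\log\frac{mw_j}{1-w_0}.
\]
This is at most $\log m$ because $w_j\le1-w_0$. It is also at most $K$. Indeed, $mw_j$ is the average of $\beta'$ over $[(j-1)/m,j/m]$, so Jensen's inequality for the convex function $s\mapsto s\log(s/(1-w_0))$ bounds the $j$th term by the contribution of this interval to $K$.
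\end{proof}

\section{Exactly-Tight Composition from Few Tests}
\label{sec:composition}

Fix a $k$-round interaction, a test $T$ on $\Omega_k$, and an integer $N\ge1$. Let $u_i(y)$ be the probability that $T$ accepts when the interaction is continued from $y\in\Omega_i$ with the kernels $P_{i+1},\dots,P_k$. That is,
\[
u_k=T,\qquad u_{i-1}(h)=P_i^h(u_i),\qquad u_0(h_0)=P(T).
\]

\begin{definition}[Rollout tests]
The \emph{rollout score} of $y\in\Omega_i$ is the number of acceptances in $N$ independent such continuations, so it has law $\Bin(N,u_i(y))$. Its threshold tests $\phi_{i,1},\dots,\phi_{i,N}$ are the \emph{rollout tests} of round $i$.
\end{definition}

An attacker in DP knows both neighboring datasets. It can therefore run a rollout test at the cost of $N$ executions of the interaction.

\begin{theorem}[Composition of privacy profiles from rollout tests]
\label{thm:main}
Suppose that, for every $i$ and $h\in\Omega_{i-1}$, each rollout test of round $i$ has excess at most $\nu_i$ on $(P_i^h,Q_i^h)$ relative to the $i$th budget. Let
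\[
V:=\sum_{i=1}^k\nu_i\qquad\text{and}\qquad r:=\sum_{i=1}^k\sqrt{\frac{K_i}{2N}} .
\]
Then
\begin{align}
P(T)&\le\beta^\otimes(Q(T))+V+r,\label{eq:add}\\
\sqrt{P(T)}&\le\sqrt{\beta^\otimes(Q(T))+V}+r.\label{eq:sqrt}
\end{align}
Consequently, for all $\eps\in\R$ and $\eta>0$,
\begin{align}
P(T)-e^\eps Q(T)&\le\Delta^\otimes(\eps)+V+r,\label{eq:addprof}\\
P(T)-e^{\eps+\eta}Q(T)&\le e^\eta\big(\Delta^\otimes(\eps)+V\big)+\frac{r^2}{1-e^{-\eta}}.\label{eq:multprof}
\end{align}
If the hypothesis holds for every $N$ with the same $\nu_i$, these bounds hold with $r=0$, even when some $K_i$ is infinite.
\end{theorem}

For the proof, fix $m\ge1$ and run the ranked sampler in every round. The \emph{ranked chain} starts at $H_0=h_0$. Given $H_{i-1}=h\ne\bot$, it draws $(H_i,X_i)$ from the ranked sampler for $Q_i^h$, the $i$th budget and the rollout score. Given $H_{i-1}=\bot$, it sets $(H_i,X_i)=(\bot,N)$. Let $\bar e_i(h)$ be the average excess of the rollout tests on $(P_i^h,Q_i^h)$, and set $\bar e_i(\bot):=0$ and $u_i(\bot):=1$. Write $\omega_i$ for the function $\omega$ of the $i$th budget. The following lemma makes no privacy assumption at all.

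\begin{lemma}
\label{lem:chain}
For every interaction and every $m\ge1$, inequalities~\eqref{eq:add} and~\eqref{eq:sqrt} hold with $V$ and $r$ replaced by
\[
V_m:=\sum_{i=1}^k\big(\E\,\bar e_i(H_{i-1})+\omega_i(m)\big)\qquad\text{and}\qquad r_m:=\sum_{i=1}^k\sqrt{\frac{\min\{K_i,\log m\}}{2N}} .
\]
\end{lemma}
\begin{proof}
Denote the $i$th terms of $V_m$ and $r_m$ by $v_i$ and $c_i$. Put $a_i:=\E\,u_i(H_i)$ and $\hat a_i:=\E X_i/N$, so that $a_0=P(T)$.

We first bound $a_k$. Extend each kernel $Q_i$ by letting it map $\bot$ to $\bot$. At a state $h\neq\bot$, Lemma~\ref{lem:dom} says that the profile of the chain's transition against $Q_i^h$ is at most $\Delta_i$. At $\bot$ the two transitions coincide, and their profile $[1-e^t]_+$ lies below every profile. Lemma~\ref{lem:stat} now gives
\begin{equation}
\label{eq:end}
a_k\le\beta^\otimes(Q(T)).
\end{equation}

Next we compare consecutive rounds. The mean score of a sample from $P_i^h$ is $Nu_{i-1}(h)$. We apply Lemma~\ref{lem:mean} conditionally on $H_{i-1}=h\neq\bot$, and note that $u_{i-1}(H_{i-1})=X_i/N=1$ when $H_{i-1}=\bot$. This yields
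\begin{equation}
\label{eq:step}
a_{i-1}\le\hat a_i+v_i .
\end{equation}
We apply Lemma~\ref{lem:bias} conditionally in the same way, its left side being zero when $H_{i-1}=\bot$. After averaging and using the concavity of the logarithm,
\[
\forall\lambda\in\R\ :\quad\lambda\hat a_i-\log\big(1+(e^\lambda-1)a_i\big)\le2c_i^2 .
\]
The supremum of the left side over $\lambda$ is $\kl(\hat a_i\Vert a_i)$, where $\kl(x\Vert y):=\mathrm{KL}(\Ber(x)\Vert\Ber(y))$.

For $x\ge y$ we claim that
\[
\kl(x\Vert y)\ge2(x-y)^2\qquad\text{and}\qquad\kl(x\Vert y)\ge2(\sqrt x-\sqrt y)^2 .
\]
The first is Pinsker's inequality. The second is trivial if $y\in\{0,1\}$. Otherwise put $z=\sqrt{x/y}\ge1$. Since $(1-x)\log\frac{1-x}{1-y}\ge y-x$,
\[
\kl(x\Vert y)-2(\sqrt x-\sqrt y)^2\ge y\big(2z^2\log z-z^2+1-2(z-1)^2\big).
\]
The last bracket vanishes at $z=1$ and has derivative $4(z\log z-z+1)\ge0$, which proves the claim. It follows that
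\begin{equation}
\label{eq:bias}
\hat a_i\le a_i+c_i\qquad\text{and}\qquad\sqrt{\hat a_i}\le\sqrt{a_i}+c_i,
\end{equation}
both being trivial if $\hat a_i<a_i$.

Summing~\eqref{eq:step} and the first part of~\eqref{eq:bias} gives $a_0\le a_k+V_m+r_m$. For the other bound, let $W_i=v_1+\dots+v_i$ and $W_0=0$. By~\eqref{eq:step}, the second part of~\eqref{eq:bias}, and the triangle inequality in the plane,
\[
\sqrt{a_{i-1}+W_{i-1}}\le\sqrt{(\sqrt{a_i}+c_i)^2+W_i}\le\sqrt{a_i+W_i}+c_i .
\]
Hence $\sqrt{a_0}\le\sqrt{a_k+V_m}+r_m$. Substituting~\eqref{eq:end} into the two bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $V_m\le V+\sum_i\omega_i(m)$ and $r_m\le r$. Letting $m\to\infty$ in Lemma~\ref{lem:chain} gives~\eqref{eq:add} and~\eqref{eq:sqrt}. If the hypothesis holds for all $N$, we first let $N\to\infty$ with $m$ fixed, so that $r_m\to0$, and then let $m\to\infty$. Finally, $\beta^\otimes(Q(T))\le e^\eps Q(T)+\Delta^\otimes(\eps)$ by~\eqref{eq:dual}. This turns~\eqref{eq:add} into~\eqref{eq:addprof}. Together with the Cauchy--Schwarz inequality $(s+r)^2\le e^\eta s^2+r^2/(1-e^{-\eta})$, it turns~\eqref{eq:sqrt} into~\eqref{eq:multprof}.
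\end{proof}

The main term is the best possible at every $\eps$. It is attained by the likelihood ratio test when round $i$ releases an independent sample of $A_i$ or $B_i$.

\subsection{Composition for $(\eps,\delta)$-DP}

Specializing to randomized response budgets gives the curve of~\cite[Theorem 4.6]{CJS} under the weaker hypothesis.

\begin{corollary}
\label{cor:approx}
Let $\eps_i\ge0$ and $\delta_i\in[0,1]$. Suppose that every rollout test $\phi$ of round $i$ satisfies, for all $h$,
\[
P_i^h(\phi)\le e^{\eps_i}Q_i^h(\phi)+\delta_i\qquad\text{and}\qquad Q_i^h(1-\phi)\le e^{\eps_i}P_i^h(1-\phi)+\delta_i .
\]
Then
\[
\forall\eps\in\R\ :\quad P(T)-e^\eps Q(T)\le\delta^{\otimes k}(\eps)+\frac1{2\sqrt N}\sum_{i=1}^k\sqrt{\eps_i^2+2\delta_i},
\]
where $\delta^{\otimes0}(t)=[1-e^t]_+$ and
\[
\delta^{\otimes l}(t)=\delta_l+\frac{1-\delta_l}{1+e^{\eps_l}}\Big(e^{\eps_l}\delta^{\otimes(l-1)}(t-\eps_l)+\delta^{\otimes(l-1)}(t+\eps_l)\Big).
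\]
\end{corollary}
\begin{proof}
The two assumed inequalities say that $\phi$ has zero excess relative to~\eqref{eq:rr}. Apply~\eqref{eq:addprof} with the bound on $K_i$ from Remark~\ref{rem:rr}. The privacy loss of the $l$th budget takes the values $\infty$, $\eps_l$, $-\eps_l$ with probabilities $\delta_l$, $\frac{(1-\delta_l)e^{\eps_l}}{1+e^{\eps_l}}$, $\frac{1-\delta_l}{1+e^{\eps_l}}$. Iterating Lemma~\ref{lem:rule} therefore shows that $\Delta^\otimes=\delta^{\otimes k}$.
\end{proof}

\textbf{Case study.} Take $k$ pure guarantees with $\eps_i=\mu/\sqrt k$, so that $r^2\le\mu^2k/(4N)$. Suppose that statistical composition would give $(\eps,\delta)$-DP with $\delta>0$, and let $0<\eta\le1$. By~\eqref{eq:multprof} and $1-e^{-\eta}\ge\eta/2$, the test $T$ obeys the guarantee $(\eps+\eta,\ (e^\eta+\eta)\delta)$ as soon as
\[
N\ge\frac{\mu^2k}{2\eta^2\delta}.
\]
So it is enough that each mechanism resist attackers who can afford about this many executions of the whole interaction.

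\subsection{Composition for Computational Privacy}

We now return to Definition~\ref{def:cdp}. Call the budgets \emph{tame} if the following two conditions hold.
\begin{enumerate}
\item Given $1^n$, $i$ and a rational $x$, the value $\beta_i(x)$ can be computed to within $2^{-n}$ in polynomial time.
\item For every positive polynomial $q$ there is a positive polynomial $q'$ such that $\Delta_i(\log q'(n))-\Delta_i(\infty)\le1/q(n)$ for all large $n$ and all $i\le k(n)$.
\end{enumerate}
The second condition holds for $(\eps_i,\delta_i)$ budgets with $\max_i\eps_i=O(\log n)$ and arbitrary $\delta_i$, since their profiles are constant beyond $\eps_i$. By the Gaussian tail bound, it also holds for budgets $(\mathcal N(\mu_i,1),\mathcal N(0,1))$ with $\max_i\mu_i^2=O(\log n)$.

\begin{theorem}[Exactly tight composition for computational DP]
\label{thm:cdp}
Let $\M_1,\dots,\M_k$ be interactive PPT mechanisms as in Section~\ref{sec:prelim}.
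\begin{enumerate}
\item[(a)] If they meet arbitrary budgets against non-uniform attackers, then their sequential composition meets the budget with profile $\Delta^\otimes$ against non-uniform attackers.
\item[(b)] If they meet tame budgets against uniform attackers, then their sequential composition meets the budget with profile $\Delta^\otimes$ against uniform attackers.
\end{enumerate}
\end{theorem}

The excess is a supremum over all $\eps\in\R$, so a single negligible error serves the entire curve. The proof is in Appendix~\ref{app:composition}. For part (a), we fix the coins of the rollouts so that every score is accurate, which removes the dependence on $K_i$. For part (b), we observe that the ranked chain runs in polynomial time, so it \emph{finds} a state at which some mechanism fails whenever the composition fails.

\begin{remark}
Efficiency of the mechanisms cannot be dropped. Let $\M_1$ publish a perfectly binding, computationally hiding commitment to its input. Let $\M_2$ ignore its input and open by exhaustive search any commitment sent to it. Each meets the $(0,0)$ budget against PPT attackers, but together they reveal the data.
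\end{remark}

\section{Optimality of the Error Term}
\label{sec:lower}

One might hope to reduce the error $r$ by a better analysis, or by a better use of the $N$ calls to $T$. We show that neither is possible.

Fix $p\in(0,1)$, $g>0$ and an integer $k>g$. Round $i$ appends a bit $y_i$ to the state, equal to $1$ under $P_i$ and to $0$ under $Q_i$. The test $T$ draws independent bits $\xi_0\sim\Ber(p)$ and $\xi_1,\dots,\xi_k\sim\Ber(g/k)$, and outputs
\[
\xi_0\vee(y_1\wedge\xi_1)\vee\dots\vee(y_k\wedge\xi_k).
\]
Every round is given the budget
\[
A_i=\Ber\big(p+(1-p)g/k\big)^{\otimes N},\qquad B_i=\Ber(p)^{\otimes N}.
\]
An \emph{$N$-call attack} on round $i$ is a computationally unbounded procedure that learns about $y_i$ only through $T$. Up to $N$ times, it adaptively chooses values for all the other coordinates and observes a fresh run of $T$. Rollout tests are attacks of this kind.

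\begin{theorem}[Sharpness of Theorem~\ref{thm:main}]
\label{thm:lower}
In this interaction every $N$-call attack has zero excess, so Theorem~\ref{thm:main} applies with $V=0$. Moreover, for every $N\ge1$ and $0<c<1$, each of the following holds for a suitable choice of $p,g,k$.
\begin{enumerate}
\item[(a)] Inequality~\eqref{eq:add}, and inequality~\eqref{eq:addprof} at $\eps=0$, fail if $r$ is replaced by $cr$.
\item[(b)] Inequality~\eqref{eq:sqrt} fails if $r$ is replaced by $cr$.
\item[(c)] For any given $\eta>0$, inequality~\eqref{eq:multprof} at $\eps=0$ fails if its last term is multiplied by $ce^{-\eta}$.
\end{enumerate}
Finally, if $p=1/2$, $g=1$ and $k\ge50N$, then $K_i\le1/k$ and $P(T)-Q(T)>\Delta^\otimes(0)+1/5$.
\end{theorem}
\begin{proof}
The output of a call is the disjunction of $\xi_0\vee(y_i\wedge\xi_i)$ with bits that the attack could draw by itself. The $N$ independent copies of $\xi_0\vee(y_i\wedge\xi_i)$ have law $A_i$ if $y_i=1$, and law $B_i$ if $y_i=0$. Every $N$-call attack is thus a test on $(A_i,B_i)$, and has zero excess.

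By construction,
\[
Q(T)=p,\qquad P(T)=p+(1-p)\big(1-(1-g/k)^k\big),\qquad K_i=N\,\kl\big(p+(1-p)g/k\,\big\Vert\,p\big).
\]
Since $\Delta^\otimes(0)$ is a total variation distance, Pinsker's inequality gives $\Delta^\otimes(0)\le\sqrt{kK_1/2}$. Also $p\le\beta^\otimes(p)\le p+\Delta^\otimes(0)$. Let $k\to\infty$ with $p,g,N$ fixed. From $\kl(p+s\Vert p)\sim s^2/(2p(1-p))$ as $s\to0$, we obtain
\[
r\to\frac g2\sqrt{\frac{1-p}{p}},\qquad\Delta^\otimes(0)\to0,\qquad\beta^\otimes(p)\to p,\qquad P(T)\to p+(1-p)(1-e^{-g}).
\]
If we then let $g\to0$, we find
\[
\frac{P(T)-p-\Delta^\otimes(0)}{r}\to2\sqrt{p(1-p)}\qquad\text{and}\qquad\frac{\sqrt{P(T)}-\sqrt{\beta^\otimes(p)}}{r}\to\sqrt{1-p}.
\]
Choosing $p=1/2$ proves (a), and choosing $p$ small proves (b).

For (c), take $g=2(e^\eta-1)p$, let $k\to\infty$, and then let $p\to0$. The limit in $k$ of $P(T)-e^\eta Q(T)-e^\eta\Delta^\otimes(0)$ is asymptotic to $(e^\eta-1)p$. The limit in $k$ of $r^2$ is asymptotic to $(e^\eta-1)^2p$. Their ratio tends to $1/(e^\eta-1)=e^{-\eta}/(1-e^{-\eta})$, as required.

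For the last claim, the bound $\kl(\frac12+s\Vert\frac12)\le4s^2$ gives $K_i\le N/k^2\le1/k$. Hence $\Delta^\otimes(0)\le\sqrt{N/(2k)}\le1/10$, whereas $P(T)-Q(T)\ge(1-e^{-1})/2>3/10$.
\end{proof}

Whenever all $K_i\le1/k$, Theorem~\ref{thm:main} has error $r\le\sqrt{k/(2N)}$. So $\Theta(k)$ calls are both necessary and sufficient for a small constant error in this regime. Theorem~\ref{thm:lower} is a statement about black-box access to $T$. It does not rule out a faster reduction that inspects the outputs directly or uses the code of the analyst.

\section{Conclusion}

The exactly tight composition rule for privacy profiles needs privacy only against a few explicit tests, and we have determined the optimal price for using finitely many rollouts. As a result, computationally private mechanisms can be accounted for with the same curves as statistically private ones, up to a negligible error. Our results concern sessions that run one after another. For uniform attackers they also require tame budgets, because the ranked chain has to be sampled efficiently.

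\appendix
\section{Appendix}

\subsection{Deferred Proofs for Section~\ref{sec:prelim}}
\label{app:prelim}

We identify the two distributions of a pair with their densities relative to a common dominating measure. For $a,b\ge0$, define
\[
G_{A|B}(a,b):=\sup_\phi\{aA(\phi)-bB(\phi)\}=\int[aA(x)-bB(x)]_+\,\dif x .
\]
This equals $a\,\delta_{A|B}(\log(b/a))$ when $a,b>0$, and it equals $a$ when $ab=0$. An inequality between two profiles therefore carries over to their functions $G$. By Tonelli's theorem,
\begin{equation}
\label{eq:tonelli}
G_{A\times A'|B\times B'}(a,b)=\int G_{A'|B'}\big(aA(x),bB(x)\big)\,\dif x=\int G_{A|B}\big(aA'(z),bB'(z)\big)\,\dif z .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Let $G^\otimes$ be the function $G$ of the product of all $k$ budgets. We show by induction on $k$ that $aP(T)-bQ(T)\le G^\otimes(a,b)$ for all $a,b\ge0$. The lemma then follows from~\eqref{eq:dual}.

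For $k=1$ this is the hypothesis. For $k>1$, let $(A',B')$ be the product of budgets $2,\dots,k$, and write $P_1,Q_1$ for the laws of the first round at $h_0$. Let $u(y)$ and $v(y)$ be the acceptance probabilities of $T$ when continuing from $y\in\Omega_1$ under the two families of kernels. The induction hypothesis at each $y$, then~\eqref{eq:tonelli}, and then the hypothesis on round one give
\begin{align*}
aP(T)-bQ(T)&=\int\big(aP_1(y)u(y)-bQ_1(y)v(y)\big)\dif y\le\int G_{A'|B'}\big(aP_1(y),bQ_1(y)\big)\dif y\\
&=\int G_{P_1|Q_1}\big(aA'(z),bB'(z)\big)\dif z\le\int G_{A_1|B_1}\big(aA'(z),bB'(z)\big)\dif z=G^\otimes(a,b).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Let $s$ be the $A_2$-probability of the set where $B_2=0$. Let $\pi$ be the law of $\log(A_2/B_2)$ under $A_2$, restricted to finite values. In~\eqref{eq:tonelli}, split the integral over the second coordinate according to whether $B_2$ vanishes. This gives
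\[
\Delta^\otimes(\eps)=s+\int\Delta_1(\eps-z)\,\pi(\dif z).
\]
The same identity with $A_1=B_1$ reads $\Delta_2(t)=s+\int f(t-z)\,\pi(\dif z)$, where $f(t)=[1-e^t]_+$. Dominated convergence yields $s=\Delta_2(\infty)$. The derivative $\dot f(t)=-e^t\,\mathbf 1\{t<0\}$ jumps by $+1$ at zero, so $\ddot f-\dot f$ is the unit point mass at zero. Hence $\ddot\Delta_2-\dot\Delta_2=\pi$.
\end{proof}

\subsection{Deferred Proofs for Section~\ref{sec:composition}}
\label{app:composition}

\begin{proof}[Proof of Theorem~\ref{thm:cdp}]
Fix an attacker $\Adv$ against the composition and a polynomial bound on the length of instances. In part (b), also fix a generator $\Gen$, which supplies such a bound. Each instance $I=(D,D',z)$ defines an interaction as follows. The states are configurations of $\Adv$ between sessions, encoded by $\ell=\mathrm{poly}(n)$ bits. We clock $\Adv$ so that it can be resumed from any such string in polynomial time. The kernels $P_i$ and $Q_i$ resume $\Adv$ for a session with $\M_i(D)$ and $\M_i(D')$, and $T$ is its final decision. These are Markov kernels because the sessions use independent coins and do not overlap. Given $I$, all of them can be sampled in polynomial time.

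Let $q$ be any positive polynomial. It suffices to show that, for all large $n$, the excess $[P(T)-\beta^\otimes(Q(T))]_+$ is at most $3/q(n)$: for every $I$ in part (a), and in expectation over $I$ in part (b).

\textbf{Part (a).} Put $\alpha=1/(kq(n))$ and $N=\lceil(\ell+2)/\alpha^2\rceil$. Fix $I$ and $i$, and draw the coins for $N$ rollouts. By Hoeffding's inequality and a union bound, the probability that some state $y$ has a score differing from $Nu_i(y)$ by more than $N\alpha$ is at most $2^{\ell+1}e^{-2N\alpha^2}<1$. So there is a coin string $\rho_i$ of polynomial length whose deterministic score $s_i$ satisfies
\[
|s_i(y)/N-u_i(y)|\le\alpha\qquad\text{for all }y\in\Omega_i .
\]

Consider the attacker that, on the instance $(i,D,D',(z,h,\tau,\rho_i))$, resumes $\Adv$ from $h$ for the challenge session, reaches a state $y$, and accepts if $s_i(y)\ge\tau$. This is a single PPT machine, and its instances have polynomial length. Its excess is thus bounded by a negligible function $\nu(n)$, simultaneously for all $I,i,h,\tau$.

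Now form the ranked chain with the scores $s_i$ in place of the rollout scores, and let $a_i=\E\,u_i(H_i)$. Lemmas~\ref{lem:dom} and~\ref{lem:mean} allow any score. In particular~\eqref{eq:end} still holds. Lemma~\ref{lem:mean} and two uses of the accuracy of $s_i$ give
\[
a_{i-1}\le\E X_i/N+\nu(n)+\omega_i(m)+\alpha\le a_i+\nu(n)+\omega_i(m)+2\alpha .
\]
The attacker above does not depend on $m$. Summing over $i$ and letting $m\to\infty$ with $n$ fixed, we obtain
\[
P(T)\le\beta^\otimes(Q(T))+k\nu(n)+2/q(n).
\]
Since $k\nu(n)$ is negligible, this proves (a).

\textbf{Part (b).} By tameness and~\eqref{eq:omega}, there is a polynomial $m=m(n)$ such that $\omega_i(m)\le1/(kq(n))$ for all $i$ and all large $n$. Choose a polynomial $N=N(n)$ with $k\sqrt{\log m/(2N)}\le1/q(n)$. For every $I$, Lemma~\ref{lem:chain} gives
\begin{equation}
\label{eq:uniform}
\big[P(T)-\beta^\otimes(Q(T))\big]_+\le\sum_{i=1}^k\E\big[\bar e_i(H_{i-1})\,\big|\,I\big]+\frac2{q(n)} .
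\end{equation}

Define a generator $\Gen'$ that draws $I$ from $\Gen(1^n)$, draws $i\in\{1,\dots,k\}$ and $\tau\in\{1,\dots,N\}$ uniformly, runs the ranked chain up to $H_{i-1}$, and outputs $(i,D,D',(z,H_{i-1},\tau))$. Define an attacker $\Adv'$ that rejects if $H_{i-1}=\bot$. Otherwise it resumes $\Adv$ from $H_{i-1}$ for the challenge session and applies the rollout test $\phi_{i,\tau}$. Then $\Adv'$ is PPT, and its expected excess under $\Gen'$ is exactly $\frac1k\sum_i\E\,\bar e_i(H_{i-1})$, where the expectation now includes $I$.

The generator $\Gen'$ uses $O(kmN)$ partial executions of the interaction. It also draws $i$, $\tau$, and at most $k$ ranks $J$. The cumulative probabilities of each rank are values of a power curve at the points $j/m$, which are computable to within $2^{-n}$. Hence a PPT machine samples the output of $\Gen'$ up to total variation distance $\mathrm{poly}(n)\,2^{-n}$. Since an excess lies in $[0,1]$, this changes the expected excess negligibly. Privacy against uniform attackers now implies that $\sum_i\E\,\bar e_i(H_{i-1})$ is negligible. Averaging~\eqref{eq:uniform} over $I$ proves (b).
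\end{proof}

\end{document}
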